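# Local Convergence of Graph Power Spectra via a Low-Pass Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The power spectrum of a graph signal is defined through global eigenvectors, yet it is governed by local structure. Roddenberry, Gama, Baraniuk, and Segarra proved that, for bounded degrees and bounded signals, convergence of the distributions of rooted balls forces weak convergence of the power spectral distributions. Their proof rests on a compactness lemma, the Hausdorff moment theorem, and the Weierstrass approximation theorem. In this work, we give a short proof that uses none of these, and no selection or representation theorem in their place. The idea is to filter the signal with an integrated power of a parabola. One inequality for this filter shows that the spectra converge and gives a formula for the limit. The argument also covers weighted graphs, and yields the power spectrum of a graphing signal without assuming an approximation by finite graphs.

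## 1 Introduction

A polynomial graph filter can be read in two ways. In the node domain, it is a computation on a ball around each node. In the frequency domain, it weights the energy of a signal by a polynomial response. Roddenberry *et al.* [1] used this to show that the power spectral distribution of a signal depends continuously on the distribution of rooted balls. We take this result, [1, Theorem 1], as their main theorem. Their Theorems 3 and 4 are its counterparts for weighted graphs and graphings.

The underlying notion of convergence is due to Benjamini and Schramm [2], and its consequences for eigenvalue distributions are well studied [3]. Convergence of the spectral moments follows quickly from locality, so the difficulty is to pass from moments to distributions. In [1], this step is a lemma whose derivation from the Hausdorff and Weierstrass theorems is omitted. The shortest standard route we know applies the Weierstrass theorem and then represents the limiting positive functional by a measure, as in [4, Proposition 3]. Another extracts convergent subsequences and identifies their limits by uniqueness in the moment problem [5, Theorem 3.5]. Each route needs one theorem to produce a limit and another to show that polynomials determine it. For the analogous problem with characteristic functions, a proof without subsequences is given in [6].

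Our ingredients are classical as well. Bounding distribution functions by integrals of polynomials goes back to Chebyshev, Markov, and Stieltjes [7]; see [8], [9] for recent bounds from moments. Powers of a parabola form Landau's kernel [10]. Raising to a high power a function that exceeds one only on a chosen interval is Lebesgue's device for the uniqueness of Fourier coefficients [11, Ch. I], and step-like polynomials underlie Kuhn's proof of the Weierstrass theorem [12]. The simplification here comes from applying such a polynomial directly to the upper and lower limits of the distribution functions.

After fixing notation in Section 2, we make the following contributions:

1. We prove [1, Theorem 1] in full from a single inequality for an explicit low-pass filter (Section 3).
2. We show that the same proof gives the weighted version, [1, Theorem 3] (Section 4).
3. We obtain [1, Theorem 4] for all graphings and all square-integrable signals, diagonalizing only finite matrices (Section 5).

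## 2 Graph Signals and Rooted Balls

We work in the framework of [1]. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n$ nodes with degrees at most $D$. A signal is a map $\mathbf x:\mathcal V\to\mathbb R$, and the shift operator is the Laplacian

$$[\mathbf S\mathbf x]_v=\sum_{u\sim v}(x_v-x_u).\tag{1}$$

It is symmetric and satisfies

$$\langle\mathbf x,\mathbf S\mathbf x\rangle=\sum_{\{u,v\}\in\mathcal E}(x_v-x_u)^2\ge0,\qquad \|\mathbf S\mathbf x\|_\infty\le2D\|\mathbf x\|_\infty.\tag{2}$$

Applying (2) to eigenvectors shows that the eigenvalues lie in $[0,2D]$.

The *rooted $K$-ball* at a node $r$ is the subgraph induced on the nodes within distance $K$ of $r$, with $r$ marked. Write $\Sigma_K(r)$ for this ball together with the restriction of $\mathbf x$ to it. It is a point of

$$\Omega_K=\coprod_{\mathcal B}\ \mathbb R^{\mathcal V(\mathcal B)}/\operatorname{Aut}(\mathcal B),$$

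where $\mathcal B$ runs over the isomorphism types of finite rooted graphs of radius at most $K$, and automorphisms fix the root. Each component carries the quotient topology, and $\Omega_K$ carries the disjoint union topology.

The *distribution of rooted $K$-balls* is the law $\mu$ of $\Sigma_K(r)$ for a uniformly random node $r$. Weak convergence $\mu_j\to\mu$ means that $\mathbb E_{\mu_j}[f]\to\mathbb E_\mu[f]$ for every bounded continuous $f$ on $\Omega_K$.

## 3 Power Spectral Density

By a *distribution function on $[0,b]$* we mean a nondecreasing, right-continuous function $P:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0)$ and is constant on $[b,\infty)$. Its mass $P(b)$ need not equal one. Such functions *converge weakly* to $P$ if they converge at every continuity point of $P$.

Let $\mathbf u_1,\dots,\mathbf u_n$ be an orthonormal eigenbasis of $\mathbf S$, with eigenvalues $\lambda_1,\dots,\lambda_n$. The *normalized power spectral distribution* of $\mathbf x$ is

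$$P_{\mathbf x}(t)=\frac1n\sum_{i:\lambda_i\le t}\langle\mathbf x,\mathbf u_i\rangle^2 .$$

This is a distribution function on $[0,2D]$. Expanding $\mathbf x$ in the eigenbasis gives its moments:

$$\mathbf m_K(\mathbf x)=\int\lambda^K\,dP_{\mathbf x}(\lambda)=\frac1n\sum_{r\in\mathcal V}x_r[\mathbf S^K\mathbf x]_r.\tag{3}$$

**Theorem 1** ([1, Theorem 1]). *Let $(\mathcal G_j,\mathbf x_j)$, $j\ge1$, be finite graphs with degrees at most $D$ and signals satisfying $\|\mathbf x_j\|_\infty\le a$. Put $P_j=P_{\mathbf x_j}$.*

*(i) If the distributions of rooted $K$-balls converge weakly for a given $K\ge0$, then the moments $\mathbf m_K(\mathbf x_j)$ converge.*

*(ii) If they converge weakly for every $K\ge0$, then $P_j$ converges weakly to the distribution function*

$$P(t)=\inf_{u>t}\ \liminf_{j\to\infty}P_j(u).\tag{4}$$

The proof is in Appendix A. Part (i) is the locality argument of [1], with a truncation replacing the compactness lemma. Part (ii) then follows from the next lemma. Its conclusion is the classical method of moments on an interval, and its proof is where the simplification lies.

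**Lemma 1.** *Let $P_j$ be distribution functions on $[0,b]$ such that $\int\lambda^K dP_j$ has a finite limit for every $K\ge0$. Then*

$$\limsup_{j\to\infty}P_j(s)\le\liminf_{j\to\infty}P_j(t)\qquad\text{for all }s<t,\tag{5}$$

*and $P_j$ converges weakly to the distribution function on $[0,b]$ given by (4).*

The proof is in Appendix B. For frequencies $s<t$, it uses a polynomial low-pass response whose drop across $[s,t]$ is arbitrarily large, while its total drop elsewhere stays bounded. After rescaling, the energy weighted by this response lies between $P_j(s)$ and $P_j(t)$, up to a small error. That energy is a finite combination of moments, so it converges, and (5) follows.

### 3.1 Examples and Discussion

**What the proof saves.** Inequality (5) does the work of both theorems in the standard argument. No function is approximated uniformly by polynomials, and the limit is written down instead of being supplied by the theorem of Hausdorff, Riesz, or Helly. Nor are these theorems reproved along the way. The only estimates are the sign of a quadratic and Bernoulli's inequality $(1+y)^N\ge1+Ny$ for $y\ge0$.

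**Example: A slow wave on a cycle.** On the cycle with $j\ge3$ nodes, take $x_v=\cos(2\pi v/j)$. The rooted balls converge in distribution to paths carrying the constant signal $\cos(2\pi U)$, with $U$ uniform on $[0,1]$. The function $P_j$ has one jump, of height $1/2$, at $2-2\cos(2\pi/j)$. Thus $P_j(0)=0$ for all $j$, whereas $P(0)=1/2$. This shows why (4) takes a limit from the right, and why convergence is asserted only at continuity points.

**Transferability.** The remaining result of that paper, [1, Theorem 2], involves no spectral theory. For completeness, we note that its proof reduces to one comparison. Let $d_C$ equal $C$ between points of $\Omega_K$ with different balls, and $\min\{\delta,2C\}$ otherwise. Here $\delta$ is the Euclidean distance between the signals, minimized over automorphisms.

Let $\mu,\nu$ come from graphs with degrees at most $D$ and signals in $[-1,1]$, and let $J:\Omega_K\to[0,1]$ be $L$-Lipschitz in the signal on such balls. On the supports of $\mu$ and $\nu$, the difference $|J(\omega)-J(\omega')|$ is at most $1$, and is at most $L\delta$ when the balls agree. Hence it is at most $L\,d_{1/L}(\omega,\omega')$. Integrating against a coupling and taking the infimum gives $|\mathbb E_\mu J-\mathbb E_\nu J|\le L\,W_1(\mu,\nu)$, where $W_1$ is the Wasserstein distance for $d_{1/L}$.

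## 4 Extension to Weighted Graphs

Now give each edge a weight $w_{uv}=w_{vu}\ge0$, and put $[\mathbf S\mathbf x]_v=\sum_{u\sim v}w_{uv}(x_v-x_u)$. A rooted ball records its weights along with its signal, so it is a point of

$$\Omega_K^W=\coprod_{\mathcal B}\big(\mathbb R_{\ge0}^{\mathcal E(\mathcal B)}\times\mathbb R^{\mathcal V(\mathcal B)}\big)/\operatorname{Aut}(\mathcal B).$$

**Theorem 2** ([1, Theorem 3]). *Theorem 1 holds for finite weighted graphs, with $\Omega_K^W$ in place of $\Omega_K$ and with the degree bound replaced by $\sum_{u\sim v}w_{uv}\le D$ for all $v$.*

The proof is in Appendix C. The number of neighbors of a node may now be unbounded. This makes no difference, since the proof of Theorem 1 never counts the possible balls.

## 5 In the Limit: Spectra of Graphing Signals

A *graphing of degree $D$* is a graph on a probability space $(\mathcal V,\rho)$, with measurable edge set and degrees at most $D$, such that

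$$\int_A\deg(v,A')\,d\rho(v)=\int_{A'}\deg(v,A)\,d\rho(v)\tag{6}$$

for all measurable $A,A'$. Here $\deg(v,A)$ is the number of neighbors of $v$ in $A$, and is measurable in $v$. The Laplacian is again given by (1), and the moments of a signal are

$$\mathbf m_K(\mathbf x)=\int x_v[\mathbf S^K\mathbf x]_v\,d\rho(v).$$

**Theorem 3.** *For every graphing of degree $D$ and every $\mathbf x\in L^2(\rho)$, the numbers $\mathbf m_K(\mathbf x)$, $K\ge0$, are finite and are the moments of exactly one distribution function on $[0,2D]$.*

The proof is in Appendix D. Theorem 3 contains [1, Theorem 4], which has two further hypotheses. The first is local essential boundedness of $\mathbf x$, which implies $\mathbf x\in L^\infty(\rho)\subseteq L^2(\rho)$. The second is that the graphing and its signal are a limit of finite graphs and signals. Removing the latter is of interest because the Aldous–Lyons conjecture on the existence of finite approximations has been refuted [13], [14].

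**Remark (Relation to the spectral theorem).** Theorem 3 also follows from the spectral theorem for bounded self-adjoint operators, so we do not claim the statement as new. Our proof needs only Lemma 1 and the moment-matching property of Krylov subspaces, familiar from Lanczos quadrature [9].

## 6 Conclusion

The continuity of graph power spectra follows from two properties of polynomial filters. They are computed on balls, and they can separate the frequencies below $s$ from those above any $t>s$. Applied directly to distribution functions, the second property gives the existence of the limit, convergence to it, and its determination by moments. The same inequality serves for graphs, weighted graphs, and graphings.

## Appendix A: Proof of Theorem 1

Fix $K$ and a node $r$. Let $\bar{\mathbf S}$ and $\bar{\mathbf x}$ be the Laplacian and the signal of the $K$-ball at $r$. For $0\le k\le K$,

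$$[\mathbf S^k\mathbf x]_v=[\bar{\mathbf S}^k\bar{\mathbf x}]_v\qquad\text{whenever }\operatorname{dist}(r,v)\le K-k.$$

This is clear for $k=0$. It passes from $k$ to $k+1$ by (1), because a node within distance $K-k-1$ of $r$ has the same neighbors in the ball as in the graph, all within distance $K-k$ of $r$.

Define $g:\Omega_K\to\mathbb R$ by $g=\bar x_r[\bar{\mathbf S}^K\bar{\mathbf x}]_r$. On each component, $g$ is a polynomial in the signal that is invariant under automorphisms, so it is well defined and continuous. The case $k=K$ above gives $g(\Sigma_K(r))=x_r[\mathbf S^K\mathbf x]_r$.

By (2), this value lies in $[-B,B]$ at every node of every $\mathcal G_j$, where $B=a^2(2D)^K$. Writing $\mu_j$ for the distribution of rooted $K$-balls, (3) therefore becomes

$$\mathbf m_K(\mathbf x_j)=\mathbb E_{\mu_j}\big[\max\{-B,\min\{g,B\}\}\big].$$

The integrand is bounded and continuous, which proves (i). Part (ii) follows from (i) and Lemma 1 with $b=2D$. ∎

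## Appendix B: Proof of Lemma 1

The masses of the $P_j$ are their zeroth moments, so they are bounded by some $M$. Fix $s<t$, and choose $R$ so that $[-R,R]$ contains $s$, $t$, and $[0,b]$. For an integer $N\ge1$, put

$$q(z)=1+\frac{(z-s)(t-z)}{4R^2},\qquad h_N(\lambda)=\int_\lambda^Rq(z)^N\,dz,\qquad c_N=\int_s^tq(z)^N\,dz .$$

We have $q>1$ on $(s,t)$, and $0\le q\le1$ on the rest of $[-R,R]$. By Bernoulli's inequality, $c_N\ge N\int_s^t(q-1)\,dz\to\infty$.

Let $\lambda\in[-R,R]$. In the integral defining $h_N(\lambda)$, the part outside $[s,t]$ lies between $0$ and $2R$. The part inside $[s,t]$ lies between $0$ and $c_N$; it equals $c_N$ if $\lambda\le s$ and vanishes if $\lambda>t$. Hence

$$c_N\,\mathbf 1\{\lambda\le s\}\ \le\ h_N(\lambda)\ \le\ c_N\,\mathbf 1\{\lambda\le t\}+2R .$$

Integrating against $P_j$ gives

$$P_j(s)\ \le\ \frac1{c_N}\int h_N\,dP_j\ \le\ P_j(t)+\frac{2RM}{c_N}.$$

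Since $h_N$ is a polynomial, the middle term converges as $j\to\infty$. Therefore

$$\limsup_jP_j(s)\le\liminf_jP_j(t)+\frac{2RM}{c_N},$$

and letting $N\to\infty$ proves (5).

The function $P$ in (4) is the right-hand limit of the nondecreasing function $\liminf_jP_j$, so it is nondecreasing and right-continuous. It vanishes on $(-\infty,0)$, is constant on $[b,\infty)$, and is at most $M$. For $s<t$,

$$P(s)\le\liminf_jP_j(t)\le\limsup_jP_j(t)\le P(t).$$

The first inequality holds by the definition of $P$, and the last is (5) applied to each pair $t<u$. If $P$ is continuous at $t$, letting $s\uparrow t$ gives $P_j(t)\to P(t)$. ∎

**Remark (Test functions).** Weak convergence is often stated in the form

$$\int f\,dP_j\to\int f\,dP\qquad\text{for all continuous }f:\mathbb R\to\mathbb R.\tag{7}$$

We recall the usual deduction. The monotone function $P$ has at most countably many jumps. Given $\varepsilon>0$, we can thus choose continuity points $t_0<\dots<t_m$, with $t_0<0$ and $t_m>b$, such that $f$ varies by at most $\varepsilon$ on each $[t_{i-1},t_i]$. The sum $\sum_if(t_i)\big(P_j(t_i)-P_j(t_{i-1})\big)$ is within $\varepsilon M$ of $\int f\,dP_j$. It converges to the corresponding sum for $P$, which is within $\varepsilon M$ of $\int f\,dP$. This gives (7).

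## Appendix C: Proof of Theorem 2

The weighted Laplacian is symmetric, with quadratic form $\sum_{\{u,v\}\in\mathcal E}w_{uv}(x_v-x_u)^2\ge0$. The weighted degree bound gives $\|\mathbf S\mathbf x\|_\infty\le2D\|\mathbf x\|_\infty$. So both inequalities in (2) hold, and so does (3).

The induction in Appendix A is unchanged, since a ball retains the weights of its edges. On each component of $\Omega_K^W$, the function $g$ is an invariant polynomial in the weights and the signal, and is therefore continuous. The rest of Appendix A applies as written. ∎

## Appendix D: Proof of Theorem 3

We first check that $\mathbf S$ is bounded and symmetric on $L^2(\rho)$. Define a finite measure on $\mathcal V\times\mathcal V$ by

$$\eta(F)=\int\sum_{u\sim v}\mathbf 1_F(v,u)\,d\rho(v).$$

By (6), exchanging the two coordinates preserves $\eta$ on rectangles, and hence on all measurable sets. Both marginals of $\eta$ are thus at most $D\rho$. Write $\nabla\mathbf y(v,u)=y_v-y_u$. The Cauchy–Schwarz inequality in (1), followed by $(y_v-y_u)^2\le2y_v^2+2y_u^2$, gives

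$$\|\mathbf S\mathbf y\|_2^2\le D\int(\nabla\mathbf y)^2\,d\eta\le4D^2\|\mathbf y\|_2^2 .$$

So $\mathbf S$ is a well-defined operator on $L^2(\rho)$ of norm at most $2D$, and each $\mathbf m_K(\mathbf x)=\langle\mathbf x,\mathbf S^K\mathbf x\rangle$ is finite. By the symmetry of $\eta$,

$$\langle\mathbf y,\mathbf S\mathbf z\rangle=\int y_v(z_v-z_u)\,d\eta=\frac12\int\nabla\mathbf y\,\nabla\mathbf z\,d\eta ,$$

so $\mathbf S$ is symmetric and positive semidefinite.

*Existence.* Let $\Pi_j$ be the orthogonal projection onto the finite-dimensional space $H_j=\operatorname{span}\{\mathbf x,\mathbf S\mathbf x,\dots,\mathbf S^j\mathbf x\}$. The operator $\mathbf T_j=\Pi_j\mathbf S|_{H_j}$ is symmetric and positive semidefinite, with norm at most $2D$. It therefore has an orthonormal eigenbasis $(\mathbf e_i)$ with eigenvalues $\theta_i\in[0,2D]$. Put

$$Q_j(t)=\sum_{i:\theta_i\le t}\langle\mathbf x,\mathbf e_i\rangle^2 .$$

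For $K\le j$, induction on $K$ gives $\mathbf T_j^K\mathbf x=\mathbf S^K\mathbf x$. Hence

$$\int\lambda^K\,dQ_j=\langle\mathbf x,\mathbf T_j^K\mathbf x\rangle=\mathbf m_K(\mathbf x)\qquad\text{for all }j\ge K .$$

By Lemma 1, $Q_j$ converges weakly to a distribution function on $[0,2D]$. By (7), its moments are $\mathbf m_K(\mathbf x)$.

*Uniqueness.* If $P$ and $Q$ both have these moments, apply (5) to the sequence $P,Q,P,Q,\dots$. This gives $P(s)\le Q(t)$ and $Q(s)\le P(t)$ for all $s<t$. Letting $t\downarrow s$ yields $P=Q$. ∎
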